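\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cX}{{\mathcal X}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cond}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\Large\bf Exact Rates of Ergodicity for the $GI/G/1$-type Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ergodic $GI/G/1$-type Markov chain with a finite, irreducible and stochastic phase matrix is known to be geometrically ergodic exactly when its upward jumps are light-tailed. Under the same assumptions, we determine the rate. Let $\beta(n)$ be the total variation distance to stationarity at time $n$, averaged over a stationary initial state. For every $s>1$, and for $\ell=0$ or any real $\ell\ge1$, we give necessary and sufficient conditions on the transition blocks for $\sum_n n^\ell s^n\beta(n)<\infty$. They yield a formula for $\rho=\limsup\beta(n)^{1/n}$. Under an additional Cram\'er-type condition, we prove that $\beta(n)$ has exact order $n^\kappa\rho^n$ with $2\kappa$ an integer, and we characterize the case $\kappa=-3/2$. For a non-stochastic phase matrix, we give the exact rate of strong ergodicity.
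\end{abstract}

\section{Introduction}

Once a Markov chain is known to converge geometrically, one wants to know the rate. For general chains, drift conditions and Kendall's renewal theorem~\cite{Kendall} lead to computable upper bounds; see Baxendale~\cite{Bax} and Bednorz~\cite{Bed}. Exact rates require more structure. Here the structure is that of the $GI/G/1$-type Markov chain, a Markov-modulated random walk on the half-line with an arbitrary boundary, which covers many queueing models.

Our starting point is the paper of Mao, Tai, Zhao and Zou~\cite{MTZZ}. For a stochastic phase matrix, they showed that the chain is geometrically ergodic if and only if the upward blocks $\{A_k\}_{k\ge1}$ and $\{B_k\}_{k\ge1}$ are light-tailed. They also showed that strong ergodicity holds exactly when the phase matrix is not stochastic, and related polynomial ergodicity to the moments of the blocks. Earlier conditions of this kind are due to H{\o}jgaard and M{\o}ller~\cite{HM}, Jarner and Tweedie~\cite{JT}, and Liu and Hou~\cite{LH}. The criterion in~\cite{MTZZ} decides whether some geometric rate holds, but not whether a given one does.

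Exact rates are known in more special situations. Lund and Tweedie~\cite{LT} treated stochastically ordered chains, and Malyshev and Spieksma~\cite{MS} studied an intrinsic rate, which disregards finite modifications of the chain. The closest work to ours is that of Herv\'e and Ledoux~\cite{HL}; see also Wu~\cite{Wu} and Guibourg, Herv\'e and Ledoux~\cite{GHL}. In a fixed weighted supremum norm, they expressed the rate through the essential spectral radius and the isolated eigenvalues, and gave a procedure to compute it for walks with one phase and bounded increments. Factors such as $n^{-3/2}$ are classical for unmodulated walks and queues; see Veraverbeke and Teugels~\cite{VT}, Blanc and van Doorn~\cite{BvD}, Lalley~\cite{Lalley} and, for passage times, Denisov and Shneer~\cite{DS}.

We measure convergence by
\[
 \beta(n)=\sum_x\pi(x)\,\|P^n(x,\cdot)-\pi\|,\qquad \|\nu\|=\sum_y|\nu(y)|,
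\]
where $\pi$ is the stationary distribution. This is twice the $\beta$-mixing coefficient. It involves no choice of weight, and it decays geometrically if and only if the chain is geometrically ergodic (Nummelin and Tuominen~\cite{NT}).

Our main results concern an irreducible, aperiodic, positive recurrent chain with a finite, irreducible and stochastic phase matrix. We assume no monotonicity, reversibility, bound on the jumps or regularity of their tails. Theorems~\ref{thm:geo} and~\ref{thm:poly} give necessary and sufficient conditions for $\sum n^\ell s^n\beta(n)<\infty$, for each $s>1$ and each $\ell\in\{0\}\cup[1,\infty)$. Theorem~\ref{thm:rate} deduces that
\[
 \limsup_{n\to\infty}\beta(n)^{1/n}=\rho:=\max\{\gamma,\lambda\}.
\]
Here $\gamma$ is the infimum of the Perron root of $\sum_kz^kA_k$ over those $z\ge1$ for which $\sum_{k\ge1}z^kB_k$ is finite, and $\lambda$ is given by the zeros of a determinant of the size of the boundary level. If that Perron root has a critical point inside the range where both series converge, Theorem~\ref{thm:order} gives the exact order $\beta(n)\asymp n^\kappa\rho^n$. As a complement, Theorem~\ref{thm:strong} gives the rate of strong ergodicity when the phase matrix is not stochastic.

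The upper bound by $\rho$ is what the spectral theory in~\cite{HL} leads one to expect. The main points are the converse, which must exclude every possible weight, and the behaviour at the critical rate itself. Some care is needed, because different notions of geometric convergence can have different rates (Stadje and W\"ubker~\cite{SW}). We show that $\rho$ is also the rate in the entrywise sense used in~\cite{MTZZ}, apart from one explicitly described case. In that case we obtain only bounds for the entrywise rate, and an example shows that it can be smaller than $\rho$.

Section~2 describes the model and proves the estimates for passage times on which the paper rests. Sections~3, 4 and~5 treat geometric ergodicity, strong ergodicity and polynomial factors.

\section{The $GI/G/1$-type Markov chain}

Let $\{Z_n\}$ be a Markov chain with transition matrix
\[
 P=\begin{pmatrix}
 B_0&B_1&B_2&\cdots\\
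 B_{-1}&A_0&A_1&\cdots\\
 B_{-2}&A_{-1}&A_0&\cdots\\
 \vdots&\vdots&\vdots&\ddots
 \end{pmatrix}
\]
on $S=\bigcup_{k\ge0}L_k$, where $L_0$ is finite and $L_k=\{(k,r):1\le r\le m\}$ for $k\ge1$. The state $x=(k,r)$ has level $|x|=k$ and phase $r$. \emph{Throughout, $P$ is irreducible, aperiodic and positive recurrent, and the phase matrix $A=\sum_{k\in\mathbb Z}A_k$ is nonzero and irreducible.}

Let $\Pi$ be the matrix whose rows all equal $\pi$, let $Q$ be the restriction of $P$ to $S_+=S\setminus L_0$, and let $\be$ be a column of ones. A matrix is called finite if all its entries are. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

For $z\ge1$ put $A^*(z)=\sum_{k\in\mathbb Z}z^kA_k$ and $B_+^*(z)=\sum_{k\ge1}z^kB_k$. Let $\phi_A$ and $\phi_B$ be the suprema of the $z$ for which these matrices are finite. If $A^*(z)$ is finite, let $\chi(z)$ be its Perron root, let $v(z)$ be its right Perron vector with smallest entry $1$, and put
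\[
 W_z(k,r)=z^kv_r(z).
\]
This is the Lyapunov function used in~\cite{MTZZ}. If $A^*(z)$ is not finite, put $\chi(z)=\infty$. By monotone convergence and irreducibility, $\chi$ is continuous, with values in $(0,\infty]$, on $[1,\phi_A]\cap\mathbb R$. It is analytic on $(1,\phi_A)$, and $\log\chi(e^\theta)$ is convex in $\theta$ (Kingman~\cite{Kingman}). Define
\[
 \gamma_0=\inf_{z\ge1}\chi(z),\qquad
 \gamma=\inf\{\chi(z):z\ge1,\ B_+^*(z)\text{ finite}\}.
\]
Then $\gamma_0\le\gamma\le1$, and $\gamma=\gamma_0$ if $\phi_B\ge\phi_A$.

Let $\tau=\inf\{n\ge0:Z_n\in L_0\}$ and $\tau^+=\inf\{n\ge1:Z_n\in L_0\}$. For $x,y\in S$ and $a,a'\in L_0$, define the power series
\begin{align*}
 H(w)(x,a)&=\e_x[w^\tau;Z_\tau=a],&
 N(w)(x,y)&=\sum_{n\ge0}w^n\p_x(Z_n=y,\tau>n),\\
 F(w)(a,a')&=\e_a[w^{\tau^+};Z_{\tau^+}=a'],&
 J(w)(a,y)&=\sum_{n\ge0}w^n\p_a(Z_n=y,\tau^+>n).
\end{align*}
Write $h_w(x)=\e_x[w^\tau]$, and let $H_k$ be the $L_k\times L_0$ block of $H$. These series are determined by the blocks of $P$. Indeed $H_0=I$, and for $w>0$ the sequence $\{H_k(w)\}_{k\ge1}$ is the minimal nonnegative solution of $H_k=wB_{-k}+w\sum_{j\ge1}A_{j-k}H_j$. Moreover $N(w)=\sum_nw^nQ^n$ on $S_+\times S_+$, and
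\begin{equation}\label{eq:links}
\begin{gathered}
 H(w)(x,a)=1_{\{x=a\}}+w(N(w)P)(x,a),\qquad
 J(w)(a,y)=1_{\{y=a\}}+w(PN(w))(a,y),\\
 F(w)=w\sum_{k\ge0}B_kH_k(w).
\end{gathered}
\end{equation}
The \emph{boundary determinant} is
\[
 \Delta(w)=\det(I-F(w)).
\]
Let $\widehat P(w)=\sum_nw^nP^n$, let $U_k(w)$ be its $L_k\times L_0$ block, and put $U=U_0$. Splitting paths at the first and last visits to $L_0$ gives, for $|w|<1$,
\begin{equation}\label{eq:decomp}
 U=(I-F)^{-1},\qquad U_k=H_kU,\qquad \widehat P=N+HUJ.
\end{equation}

\emph{In the rest of this section, $A$ is stochastic.} The \emph{free walk} is the chain on $\mathbb Z\times\{1,\dots,m\}$ with kernel $T((j,r),(k,r'))=A_{k-j}(r,r')$. Started in $S_+$, the chain $Z$ moves like the free walk before time $\tau$, and $\tau$ corresponds to the first entrance of the free walk into the levels $\le0$.

A \emph{loop} is a path of the free walk, of positive probability, that ends in its initial phase. Its \emph{displacement} is the change in level. Every path can be completed to a loop by one of finitely many fixed paths. Hence some loop has negative displacement, since otherwise all displacements would be bounded below and $L_0$ could not be reached from high levels. By repeating that loop, we get a loop of negative displacement from every phase.

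Call $s>1$ \emph{admissible} if $s\chi(z)\le1$ for some $z\ge1$, and let $z_s$ be the least such $z$. Then $z_s>1$ and $s\chi(z_s)=1$. With $W=W_{z_s}$, the usual exponential change of measure (see Asmussen~\cite{Asm}) defines the stochastic kernel
\[
 \widetilde T(x,y)=sT(x,y)W(y)/W(x).
\]
We call it the \emph{tilted walk}, and write $\widetilde A_k$, $\widetilde\p$ and $\widetilde\e$ for its blocks, law and expectation.

\begin{Lem}\label{lem:tilt}
If $s$ is admissible, the tilted walk has integrable increments, its stationary drift is $d_s=sz_s\chi'(z_s-)\le0$, and $\widetilde\p_x(\tau<\infty)=1$ for all $x\in S_+$.
\end{Lem}

\begin{proof}
For $1<z<z_s$, let $\mu(z)$ be the left Perron vector with $\mu(z)v(z)=1$. Then
\[
 z\chi'(z)=\mu(z)\sum_kkz^kA_k\,v(z),
\]
and this is $\le0$ by convexity and the minimality of $z_s$. Let $z\uparrow z_s$. The Perron vectors have positive limits, the sum over $k<0$ has a finite limit because $z_s>1$, and the sum over $k>0$ is monotone. This proves the first two claims. The displacements between successive visits to the initial phase are i.i.d., have mean $\le0$, and are negative with positive probability. Their partial sums are therefore unbounded below.
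\end{proof}

\begin{Lem}\label{lem:pass}
Let $s>1$.
\begin{enumerate}
\item[(a)] $h_s(x)<\infty$ for all $x$ if and only if $s$ is admissible.
\item[(b)] If $s$ is admissible and $\psi\ge0$ is nondecreasing, then, uniformly in $x\in S_+$,
\[
 \e_x[s^\tau\psi(\tau)]\asymp z_s^{|x|}\,\widetilde\e_x[\psi(\tau)].
\]
\item[(c)] $F(s)$ is finite if and only if $s$ is admissible and $B_+^*(z_s)$ is finite. The radius of convergence of $F$ is $1/\gamma$.
\end{enumerate}
\end{Lem}

\begin{proof}
Suppose that $h_s$ is finite. Let $\bh_k=(h_s(k,r))_r$ for $k\ge1$ and $\bh_k=\be$ for $k\le0$, and let $\bar h_k$ be the largest entry of $\bh_k$. Since $\bh_k$ is nondecreasing in $k$, the strong Markov property gives $\bar h_{j+k}\le\bar h_j\bar h_k$ for $j,k\ge1$. By Fekete's lemma, $z_0=\lim\bar h_k^{1/k}$ exists in $[1,\infty)$ and $\bar h_k\ge z_0^k$. So the vector $g(z)=\sum_{k\ge1}z^{-k}\bh_k$ is finite for $z>z_0$, and its norm tends to infinity as $z\downarrow z_0$.

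For $k\ge1$ we have $\bh_k=s\sum_jA_j\bh_{k+j}$. Hence, for fixed $j_0$ and as $z\downarrow z_0$,
\[
 g(z)\ge s\sum_{|j|\le j_0}z^jA_j\sum_{k>j}z^{-k}\bh_k
 =s\sum_{|j|\le j_0}z^jA_j\,g(z)+O(1).
\]
Let $g_0$ be a limit point of $g(z)/\|g(z)\|$. Passing to this limit and then letting $j_0\to\infty$ gives $g_0\ge s\sum_jz_0^jA_jg_0$. Irreducibility of $A$ forces $g_0>0$. Thus $A^*(z_0)$ is finite and $s\chi(z_0)\le1$, so $s$ is admissible.

Conversely, let $s$ be admissible and $W=W_{z_s}$. On $S_+$ we have $W\ge1$ and $sQW\le W$, so
\begin{equation}\label{eq:tele}
 \sum_{i<n}s^iQ^i(sQ\be-\be)=s^nQ^n\be-\be\le W.
\end{equation}
Since $A$ is stochastic, $Q\be(x)\to1$ as $|x|\to\infty$. So there is a finite set $S_0\subset S_+$ with $sQ\be-\be\ge\frac{s-1}2\be-s1_{S_0}$. Let $\widetilde N(x,y)$ be the expected number of visits of the tilted walk to $y$ before $\tau$. By Lemma~\ref{lem:tilt}, $\widetilde N(y,y)<\infty$, and
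\[
 N(s)(x,y)=W(x)\widetilde N(x,y)/W(y)\le W(x)\widetilde N(y,y).
\]
Thus $N(s)1_{S_0}\le CW$, and (\ref{eq:tele}) yields $N(s)\be\le CW$. Therefore
\begin{equation}\label{eq:hW}
 h_s=\be+(s-1)N(s)\be\le CW\quad\text{on }S_+,
\end{equation}
which completes (a).

On $\{\tau=n\}$ the free walk is at a level $\le0$ at time $n$, where $W$ is bounded. The change of measure gives $W(x)\widetilde\p_x(\tau=n)\le Cs^n\p_x(\tau=n)$, and hence the lower bound in (b). By (\ref{eq:hW}),
\[
 \e_x[s^\tau;\tau>n]=s^n\e_x[h_s(Z_n);\tau>n]\le CW(x)\widetilde\p_x(\tau>n).
\]
The upper bound follows on writing $\psi(\tau)=\psi(0)+\sum_{n\ge0}(\psi(n+1)-\psi(n))1_{\{\tau>n\}}$.

Every $x\in S_+$ can be reached from $L_0$ before time $\tau^+$. So if $F(s)$ is finite, then so is $h_s$. The first claim in (c) now follows from (a), (b) and (\ref{eq:links}). It shows that $F(s)$ is finite for $1<s<1/\gamma$ and not for $s>1/\gamma$. Since $F(1)$ is finite, the second claim follows.
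\end{proof}

The infimum $\gamma_0$ need not be attained, for example when $A_k=0$ for all $k\ge1$. The next lemma lets us include such chains.

\begin{Lem}\label{lem:degen}
Suppose that $\gamma_0>0$ is not a value of $\chi$, and let $s_0=1/\gamma_0$. Then each $h_w(x)$ is a rational function of $w$, and the orders of the poles of these functions at $s_0$ are unbounded as $x$ varies.
\end{Lem}

\begin{proof}
By continuity, $\chi(z)\to\gamma_0$ along a sequence $z\to\infty$. A loop of length $n$ and displacement $j>0$ would give $\chi(z)^n\ge cz^j$, so there is no such loop. The displacements of all paths are then bounded above, and only finitely many states can be reached from a given state before $\tau$. Hence $h_w(x)$ and the entries of $N(w)$ are rational. By Lemma~\ref{lem:pass}(a), these series converge for $|w|<s_0$, while $h_{s_0}(x')=\infty$ for some $x'$. The restriction of $Q$ to the states reachable from $x'$ thus has spectral radius at least $1/s_0$. So $N(w)(x,x)$ has a pole at $s_0$ for some $x$.

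Fix a shortest loop of negative displacement, say $-j$, from the phase of $x$. Let $x_i$ be $x$ shifted up by $ij$ levels. For $w>0$, shifting $x$ upward can only increase $N(w)(x,x)$. So we may assume that the fixed loop from $x_1$ to $x_0=x$ stays in $S_+$.

Consider the following paths from $x_p$. For $i=p,\dots,1$, they make an arbitrary, possibly empty, journey in $S_+$ from $x_i$ to $x_i$, and then follow the fixed loop to $x_{i-1}$. Finally they follow a fixed path from $x_0$ to $L_0$. The fixed loop does not revisit its initial state, and the free walk cannot go from $x_{i-1}$ to $x_i$. So the journey from $x_i$ ends at the last visit to $x_i$, and different choices give different paths. Consequently
\[
 h_w(x_p)\ge c_p\,[N(w)(x,x)]^p,\qquad 1\le w<s_0,
\]
with $c_p>0$. The pole of $h_w(x_p)$ has order at least $p$.
\end{proof}

\section{Geometric ergodicity}

In this section $A$ is stochastic. We characterize convergence at a prescribed geometric rate and then read off the best rate. Put
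\[
 \rho_0=\sup_{x,y}\limsup_{n\to\infty}|P^n(x,y)-\pi(y)|^{1/n}.
\]
Geometric ergodicity, as defined in~\cite{MTZZ}, means $\rho_0<1$. We use Pringsheim's theorem: a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $w=R$.

\begin{Lem}\label{lem:lower}
$\rho_0\ge\gamma_0$.
\end{Lem}

\begin{proof}
Suppose that $\rho_0<\gamma_0$, and put $s_0=1/\gamma_0$. The entries of $(1-w)\widehat P(w)$ extend holomorphically to $|w|<1/\rho_0$. So does $D(w)=\det((1-w)U(w))$, and $D(0)=1$. By $H_k=U_kU^{-1}$ and Cramer's rule, $D(w)h_w(x)$ extends holomorphically to that disc for every $x$. The orders of the poles of the $h_w(x)$ at $s_0$ are therefore bounded. By Lemma~\ref{lem:degen}, $\gamma_0$ is a value of $\chi$.

Thus $s_0=1$ or $s_0$ is admissible. In both cases $h_{s_0}$ is finite, so no $h_w(x)$ has a pole at $s_0$. Choose $s_1\in(s_0,1/\rho_0)$ such that $D$ has no zero in $(s_0,s_1]$. By Pringsheim's theorem, every $h_w(x)$ has radius of convergence greater than $s_1$. Lemma~\ref{lem:pass}(a) shows that $s_1$ is admissible, which contradicts $s_1>1/\gamma_0$.
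\end{proof}

Fix $s>1$ and $\ell\ge0$, and put $q(n)=(n+1)^\ell s^n$. For a Banach space $\cX$, let $\cA(\cX)$ consist of the series $\sum_nw^nf_n$ with $f_n\in\cX$ and $\sum_nq(n)\|f_n\|<\infty$. Since $q$ is submultiplicative, $\cA=\cA(\mathbb C)$ is a Banach algebra. By the Wiener--Gelfand theorem~\cite{GRS}, an element of $\cA$ without zeros in $|w|\le s$ is invertible in $\cA$. We also have
\begin{equation}\label{eq:q}
 \sum_{n<k}q(n)\le q(k)/(s-1).
\end{equation}

\begin{Lem}\label{lem:alg}
(a) If $f\in\cA(\cX)$ and $f(1)=0$, then $f/(1-w)\in\cA(\cX)$.

(b) Let $f,g\in\cA$. If $g$ has no zero in $\{|w|\le s\}\setminus\{1\}$ and $f/g$ has no pole at $1$, then $f/g\in\cA$.
\end{Lem}

\begin{proof}
The $n$th coefficient of $f/(1-w)$ is $-\sum_{k>n}f_k$, so (a) follows from (\ref{eq:q}). For (b), use (a) to cancel the zero of $g$ at $1$ from both $f$ and $g$, and then invert the denominator.
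\end{proof}

The next lemma says that no part of the rate is lost in passing between $\beta(n)$ and the return time. Its necessity part is false for general Markov chains: a nonconstant i.i.d.\ sequence has $\beta(n)=0$ for $n\ge1$, although its return times to a state are geometric. The repeating rows of $P$ enter through Lemmas~\ref{lem:pass}, \ref{lem:degen} and~\ref{lem:lower}.

\begin{Lem}\label{lem:key}
$\sum_nq(n)\beta(n)<\infty$ if and only if $\e_a[q(\tau^+)]<\infty$ for all $a\in L_0$ and $\Delta(w)\ne0$ for $1<|w|\le s$.
\end{Lem}

\begin{proof}
\emph{Necessity.} Let $V(x)=\sum_ns^n\|P^n(x,\cdot)-\pi\|$. Then $\sum_x\pi(x)V(x)<\infty$. Since $\pi(a)P(a,x)\le\pi(x)$, also $PV(a)<\infty$ for $a\in L_0$. The formula
\[
 \widehat P(w)=\frac{\Pi}{1-w}+\sum_nw^n(P^n-\Pi)
\]
extends $\widehat P$ to $\mathbb D=\{|w|\le s\}\setminus\{1\}$, with $\|\widehat P(w)(x,\cdot)\|\le|1-w|^{-1}+V(x)$. Hence the series in the identity
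\begin{equation}\label{eq:back}
 U(w)=I+w\sum_{k\ge0}B_kU_k(w)
\end{equation}
converges uniformly on compact subsets of $\mathbb D$. The identity holds for $|w|<1$, and so on $\mathbb D$ by analyticity and continuity.

We first show that $s$ is admissible. By Lemma~\ref{lem:lower}, $\gamma_0\le\rho_0\le1/s$. So if $s$ is not admissible, then $\gamma_0=1/s$ and Lemma~\ref{lem:degen} applies with $s_0=s$. In that case $U_k=H_kU$ for $1<w<s$, by analytic continuation. Choose $k_0$ such that $\Theta(w)=w\sum_{k>k_0}B_kU_k(w)$ has norm at most $1/2$ on $[(1+s)/2,s]$. By (\ref{eq:back}),
\[
 \Bigl(I-w\sum_{k=0}^{k_0}B_kH_k(w)\Bigr)U(w)=I+\Theta(w).
\]
The finitely many $H_k$ on the left are bounded by rational functions. So $U(w)^{-1}=O((s-w)^{-p})$ as $w\uparrow s$, for some $p$. Each $U_k$ is bounded near $s$, and therefore $H_k=U_kU^{-1}=O((s-w)^{-p})$ for every $k$, with the same $p$. This contradicts Lemma~\ref{lem:degen}.

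Thus $s$ is admissible. By Lemma~\ref{lem:pass}(a), each $H_k$ converges absolutely on $|w|\le s$, and $U_k=H_kU$ on $\mathbb D$. If $w\in\mathbb D$ and $U(w)\xi=0$, then $U_k(w)\xi=0$ for all $k$, and (\ref{eq:back}) gives $\xi=0$. So $U$ is invertible on $\mathbb D$.

The entries of $(1-w)U$ belong to $\cA$. Also, $U^{-1}$ has no pole at $1$, because it equals the bounded function $I-F$ on $|w|<1$. By Cramer's rule and Lemma~\ref{lem:alg}(b), the entries of $I-F=U^{-1}$ belong to $\cA$. This says that $\e_a[q(\tau^+)]<\infty$. Finally, $\Delta=1/\det U\ne0$ on $\mathbb D$.

\emph{Sufficiency.} Let $\cK$ be the space of matrices with finite norm $\|M\|_\cK=\sum_x\pi(x)\|M(x,\cdot)\|$, so that $\beta(n)=\|P^n-\Pi\|_\cK$. By stationarity,
\[
 \p_\pi(\tau=n)=\sum_{a\in L_0}\pi(a)\p_a(\tau^+>n).
\]
Using this and (\ref{eq:q}), we find in turn that $\sum_nq(n)\p_a(\tau^+>n)$, $\e_\pi[q(\tau)]$ and $\sum_nq(n)\p_\pi(\tau>n)$ are finite. That is,
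\[
 J(a,\cdot)\in\cA(\ell^1),\qquad H(\cdot,a)\in\cA(L^1(\pi)),\qquad N\in\cA(\cK).
\]
The matrix $U=(I-F)^{-1}$ is meromorphic in $|w|<s$. Since $P^n\to\Pi$, we have $(1-t)U(tw_0)\to0$ as $t\uparrow1$ when $|w_0|=1$ and $w_0\ne1$, while $(1-t)U(t)$ stays bounded. So the only pole of $U$ in $|w|\le1$ is a simple pole at $1$, and $\Delta$ has no other zero there. By Lemma~\ref{lem:alg}(b), the entries of $(1-w)U$ belong to $\cA$.

Now (\ref{eq:decomp}) gives $(1-w)\widehat P\in\cA(\cK)$. Its value at $1$ is $\Pi$, by Abel's theorem. Lemma~\ref{lem:alg}(a) yields $\widehat P-\Pi/(1-w)\in\cA(\cK)$, as required.
\end{proof}

\begin{Thm}\label{thm:geo}
Let $A$ be stochastic and $s>1$. Then $\sum_ns^n\beta(n)<\infty$ if and only if
\begin{enumerate}
\item[(i)] there is $z>1$ such that $s\chi(z)\le1$ and $B_+^*(z)$ is finite, and
\item[(ii)] $\Delta(w)\ne0$ for $1<|w|\le s$.
\end{enumerate}
Under (i), the series $F(w)$ converges for $|w|\le s$, so (ii) is meaningful.
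\end{Thm}

\begin{proof}
By Lemma~\ref{lem:pass}(c), condition (i) says that $F(s)$ is finite. Apply Lemma~\ref{lem:key} with $\ell=0$.
\end{proof}

With the convention $\sup\emptyset=0$, define
\[
 \lambda=\sup\{1/|w|:1<|w|<1/\gamma,\ \Delta(w)=0\},\qquad \rho=\max\{\gamma,\lambda\}.
\]

\begin{Thm}\label{thm:rate}
Let $A$ be stochastic. Then
\[
 \limsup_{n\to\infty}\beta(n)^{1/n}=\rho
 \qquad\text{and}\qquad \max\{\gamma_0,\lambda\}\le\rho_0\le\rho.
\]
Moreover $\rho_0=\rho$, except possibly when both $\gamma_0<\gamma<1$ and $B_+^*(\phi_B)$ is not finite. In particular, $\rho_0=\rho$ if $\phi_B\ge\phi_A$.
\end{Thm}

\begin{proof}
By Theorem~\ref{thm:geo}, $\sum s^n\beta(n)$ converges for $1<s<1/\rho$ and diverges for $s>1/\rho$. Since $\beta$ is bounded, the first formula follows. The inequality $\pi(x)\|P^n(x,\cdot)-\pi\|\le\beta(n)$ gives $\rho_0\le\rho$. The identity $(I-F)U=I$ extends to $|w|<\min\{1/\gamma,1/\rho_0\}$, $w\ne1$, so $\lambda\le\rho_0$. Lemma~\ref{lem:lower} gives $\gamma_0\le\rho_0$.

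Suppose that $\rho_0<\rho$. Then $\gamma_0\le\rho_0<\gamma$, and $F=I-U^{-1}$ extends meromorphically to $|w|<1/\rho_0$. By Lemma~\ref{lem:pass}(c) and Pringsheim's theorem, an entry of $F$ has a pole at $1/\gamma$. So $F(1/\gamma)$ is not finite, and $\gamma<1$. Since $\gamma>\gamma_0$, we have $\phi_B<\infty$, and $\gamma$ is the minimum of $\chi$ on $[1,\phi_B]$. Hence $1/\gamma$ is admissible and $z_{1/\gamma}\le\phi_B$. By Lemma~\ref{lem:pass}(c), $B_+^*(\phi_B)$ is not finite.
\end{proof}

\begin{remark}
If $\gamma<1$, then $\lambda<1$, since the zeros of $\Delta$ in $|w|<1/\gamma$ are isolated. So Theorem~\ref{thm:rate} shows that $\rho_0<1$ if and only if $\gamma<1$. When $\phi_A>1$, the negative drift of a positive recurrent chain makes $\chi<1$ just to the right of $1$. Hence $\gamma<1$ if and only if $\min\{\phi_A,\phi_B\}>1$, and we recover the criterion of~\cite{MTZZ}. The theorem also shows that a bound $\|P^n(x,\cdot)-\pi\|\le V(x)\theta^n$ with a $\pi$-integrable $V$ exists for every $\theta>\rho$ and for no $\theta<\rho$.
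\end{remark}

\begin{remark}
The exception in Theorem~\ref{thm:rate} does occur. Take one phase, $A_{-1}=B_{-1}=1$ and $B_k=(1-b)b^k$ for $k\ge0$, where $0<b<1$. Then $\pi=P(0,\cdot)$, so $P^n(k,\cdot)=\pi$ for $n>k$ and $\rho_0=0$. On the other hand, $\chi(z)=1/z$, $\phi_B=1/b$ and $\Delta(w)=(1-w)/(1-bw)$, so $\rho=\gamma=b$.
\end{remark}

\section{Strong ergodicity}

In this section $A$ need not be stochastic. For $z\ge1$, put
\[
 \|M\|_z=\sup_xz^{-|x|}\sum_y|M(x,y)|z^{|y|}.
\]
Strong ergodicity means $\|P^n-\Pi\|_1\to0$. The following is a block version of the formula for the rate in a fixed weighted norm in~\cite{GHL,HL}.

\begin{Thm}\label{thm:strong}
Let $z\ge1$ be such that $\chi(z)<1$ and $B_+^*(z)$ is finite. Then $\sum_x\pi(x)z^{|x|}<\infty$ and
\[
 \lim_{n\to\infty}\|P^n-\Pi\|_z^{1/n}=\max\{\chi(z),\lambda_z\},
\]
where $\lambda_z=\sup\{1/|w|:1<|w|<1/\chi(z),\ \Delta(w)=0\}$. If $A$ is not stochastic, this applies with $z=1$ and gives the exact rate of strong ergodicity.
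\end{Thm}

\begin{proof}
From $QW_z\le\chi(z)W_z$ we get $\|Q^n\|_z\le C\chi(z)^n$. Also $\|P\|_z<\infty$. By (\ref{eq:links}), the series $N,H,J,F$ converge in this norm for $|w|<1/\chi(z)$. The cycle formula $\pi=\sum_{a\in L_0}\pi(a)J(1)(a,\cdot)$ gives the first claim. The limit exists because $P^n-\Pi=(P-\Pi)^n$ for $n\ge1$.

As in the proof of Lemma~\ref{lem:key}, the only pole of $U$ in $|w|\le1$ is a simple pole at $1$. By (\ref{eq:decomp}), $\widehat P-\Pi/(1-w)$ is holomorphic in norm for $|w|<1/\max\{\chi(z),\lambda_z\}$. This gives the upper bound.

As in the proof of Theorem~\ref{thm:rate}, $\lambda_z\le\rho_0$, and $\rho_0$ is at most the limit. Finally, fix $n$, and let $x_k=(k,1)$ and $f_k(y)=W_z(y)1_{\{|y|>k/2\}}$. As $k\to\infty$, we have $\pi f_k\to0$ and, by monotone convergence,
\[
 P^nf_k(x_k)/W_z(x_k)\ge Q^nf_k(x_k)/W_z(x_k)\to\chi(z)^n.
\]
Hence $\|P^n-\Pi\|_z\ge c\chi(z)^n$, with $c$ independent of $n$.
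\end{proof}

\section{Polynomial factors}

Let $A$ be stochastic again. The first sub-section characterizes convergence at the rates $n^\ell s^n$. The second uses this characterization to find the exact order of $\beta(n)$ under a Cram\'er-type condition.

\subsection{Necessary and sufficient conditions for the rates $n^\ell s^n$}

We use the following result of Gut~\cite{Gut}. If a random walk has i.i.d.\ integrable increments $\xi_i$ with $\e[\xi_1]<0$ and $\e[(\xi_1^+)^\ell]<\infty$, where $\ell\ge1$, then its first strict descending ladder epoch has a finite $\ell$th moment.

\begin{Lem}\label{lem:mom}
Let $s$ be admissible and $\ell\ge1$. Then $\widetilde\e_x[\tau^\ell]<\infty$ for all $x\in S_+$ if and only if $d_s<0$ and $\sum_{k\ge1}k^\ell\widetilde A_k$ is finite. In that case $\widetilde\e_x[\tau^\ell]\asymp|x|^\ell$.
\end{Lem}

\begin{proof}
Write $(X_n,Y_n)$ for the tilted walk, and suppose that the moments of $\tau$ are finite. If $d_s=0$, Poisson's equation for the phase chain gives a function $f$ such that $X_n+f(Y_n)$ is a martingale. Its increments have bounded conditional first absolute moments. Since $\widetilde\e_{(k,r)}[\tau]<\infty$, optional stopping gives $k+f(r)\le\max f$, which is false for large $k$. Hence $d_s<0$.

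By the strong law of large numbers, $\tau/k\to1/|d_s|$ in $\widetilde\p_{(k,r)}$-probability as $k\to\infty$. So $\widetilde\e_x[\tau^\ell]\ge c|x|^\ell$. Conditioning on the first step from level $1$ now shows that $\sum_{k\ge1}k^\ell\widetilde A_k$ is finite.

Conversely, assume the two conditions. Take $m$ independent tilted paths of length $n_0$, one from each phase, and let $\xi$ be the largest of their displacements. Each displacement divided by $n_0$ tends to $d_s$ in $L^1$ as $n_0\to\infty$. So we can fix $n_0$ with $\e[\xi]<0$. Also $\e[(\xi^+)^\ell]<\infty$. Build the walk from i.i.d.\ copies of this family of paths, always using the path that starts in the current phase. Then $X_{nn_0}-X_0\le\xi_1+\dots+\xi_n$, where the $\xi_i$ are i.i.d.\ copies of $\xi$. They are integers, so from level $k$ the time $\tau$ is at most $n_0$ times their $k$th strict descending ladder epoch. Gut's result and Minkowski's inequality give $\widetilde\e_{(k,r)}[\tau^\ell]\le Ck^\ell$.
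\end{proof}

\begin{Thm}\label{thm:poly}
Let $A$ be stochastic, and let $s>1$ and $\ell\ge1$ be real. Then $\sum_nn^\ell s^n\beta(n)<\infty$ if and only if
\begin{enumerate}
\item[(i)] $s$ is admissible and $\chi'(z_s-)<0$,
\item[(ii)] $\sum_{k\ge1}k^\ell z_s^kA_k$ and $\sum_{k\ge1}k^\ell z_s^kB_k$ are finite, and
\item[(iii)] $\Delta(w)\ne0$ for $1<|w|\le s$.
\end{enumerate}
\end{Thm}

\begin{proof}
By Lemma~\ref{lem:key}, we must show that (i) and (ii) hold if and only if
\begin{equation}\label{eq:first}
 \e_a[q(\tau^+)]=s\sum_xP(a,x)\,\e_x[(\tau+2)^\ell s^\tau]
\end{equation}
is finite for all $a\in L_0$. If it is, then $\e_x[(\tau+2)^\ell s^\tau]<\infty$ for every $x\in S_+$, because $x$ can be reached from $L_0$ before $\tau^+$. By Lemmas~\ref{lem:tilt}, \ref{lem:pass} and~\ref{lem:mom}, the latter property is equivalent to (i) together with the condition on the $A_k$ in (ii). When it holds, the same lemmas give
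\[
 \e_x[(\tau+2)^\ell s^\tau]\asymp|x|^\ell z_s^{|x|},\qquad x\in S_+.
\]
So (\ref{eq:first}) is then finite for all $a$ exactly when the condition on the $B_k$ in (ii) holds.
\end{proof}

\subsection{The exact order of convergence}

\begin{Cond}\label{cond}
$A$ is stochastic, and $\chi'(z_*)=0$ for some $z_*$ with $1<z_*<\min\{\phi_A,\phi_B\}$.
\end{Cond}

For example, a chain with stochastic $A$ satisfies this condition if its upward jumps are bounded and some loop has positive displacement, since then $\gamma<1$ and $\chi(z)\to\infty$.

Assume Condition~\ref{cond}. By convexity, $\chi(z_*)=\gamma_0=\gamma$. Put $s_*=1/\gamma$, and tilt the free walk with $s_*$ and $W=W_{z_*}$. The tilted walk has zero drift. Its asymptotic variance $\sigma^2$ is the second derivative of $\log\chi(z_*e^\theta)$ at $\theta=0$ (see~\cite[Chapter~XI]{Asm}). We have $\sigma^2>0$, because the displacement between two visits to a phase has mean zero and is negative with positive probability. So $z_*$ is the unique minimizer of $\chi$, $s_*>1$ is admissible, and $z_{s_*}=z_*$.

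Fix $z_1\in(z_*,\min\{\phi_A,\phi_B\})$ with $\chi(z_1)<1$. Let $\cM$ be the Banach space of matrices on $S$ with finite norm
\[
 \|M\|_\cM=\sup_xz_1^{-|x|}\|M(x,\cdot)\|.
\]
By Theorem~\ref{thm:strong}, $\|M\|_\cK\le C\|M\|_\cM$. We call the free walk \emph{aperiodic} if the lengths of its loops of displacement zero have greatest common divisor one.

Since $Q^n\be\le\gamma^nW$, the function $N(w)$ is holomorphic in $\cM$ for $|w|<s_*$. We continue it across the boundary by the standard method for resolvents in scattering theory (see Dyatlov and Zworski~\cite{DZ}). This uses the meromorphic Fredholm theorem~\cite{GS}, \cite[Appendix~C]{DZ}: if $G(t)$ is a meromorphic family of compact operators on a Banach space, defined on a disc and having principal parts of finite rank, and if $I+G(t)$ is invertible at one point, then $(I+G(t))^{-1}$ is meromorphic on the disc.

\begin{Lem}\label{lem:cont}
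Assume Condition~\ref{cond}, and let $|w_0|=s_*$. The function $t\mapsto N(w_0(1-t^2))$, defined for small $t>0$, extends to an $\cM$-valued meromorphic function near $t=0$. If the free walk is aperiodic and $w_0\ne s_*$, the extension is even in $t$.
\end{Lem}

\begin{proof}
\emph{Step 1: zeros of the symbol.} The function $\widetilde A(\zeta)=\sum_k\zeta^k\widetilde A_k$ is holomorphic for $1/z_*<|\zeta|<\phi_A/z_*$. Near $\zeta=1$ it has the simple eigenvalue
\[
 \widetilde\chi(\zeta)=1+\tfrac12\sigma^2(\zeta-1)^2+O(|\zeta-1|^3).
\]
Let $\Gamma$ be the set of $(u,\omega)$ with $|u|=|\omega|=1$ and $\det(I-u\widetilde A(\omega))=0$. Take $(u,\omega)\in\Gamma$ and $\xi\ne0$ with $u\widetilde A(\omega)\xi=\xi$. Since $\widetilde A(1)$ is irreducible and stochastic, all $|\xi_r|$ are equal. Equality in the triangle inequality then gives
\begin{equation}\label{eq:phase}
 u\omega^k\xi_{r'}=\xi_r\quad\text{whenever }\widetilde A_k(r,r')>0.
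\end{equation}
With $\Lambda=\operatorname{diag}(\xi)$, it follows that
\begin{equation}\label{eq:sim}
 u\widetilde A(\omega\zeta)=\Lambda\widetilde A(\zeta)\Lambda^{-1}.
\end{equation}
Since $|\widetilde\chi(e^{\mathrm i\theta})|<1$ for small real $\theta\ne0$, the point $(1,1)$ is isolated in $\Gamma$. By (\ref{eq:sim}), so is every point, and the compact set $\Gamma$ is finite.

Put $u_0=w_0/s_*$ and $\Omega=\{\omega:(u_0,\omega)\in\Gamma\}$. If $\Omega\ne\emptyset$, multiplying (\ref{eq:phase}) along a loop of length $n$ and displacement zero gives $u_0^n=1$. So $\Omega$ is empty when the free walk is aperiodic and $u_0\ne1$.

Choose $\alpha>0$ such that $e^{3\alpha}<\min\{z_*,z_1/z_*\}$ and the only zeros of $\det(I-u_0\widetilde A(\zeta))$ in the annulus $e^{-3\alpha}\le|\zeta|\le e^{3\alpha}$ are the points of $\Omega$. From now on $u=u_0(1-t^2)$. Near $\zeta=1$, the equation $1-1/\widetilde\chi(\zeta)=t^2$ has the two solutions $\eta(\pm t)$, where $\eta(t)=1+\sqrt2\,t/\sigma+O(t^2)$ is holomorphic. By (\ref{eq:sim}), for small $t\ne0$ the poles of $(I-u\widetilde A(\zeta))^{-1}$ in the annulus are the simple poles $\omega\eta(\pm t)$, $\omega\in\Omega$. As $\widetilde\chi'(\eta(t))$ has a simple zero at $t=0$, the residue of $\zeta^{-1}(I-u\widetilde A(\zeta))^{-1}$ at $\omega\eta(t)$ has the form $C_\omega(t)/t$, with $C_\omega$ holomorphic near $0$.

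\emph{Step 2: the walk without boundary.} For small $t>0$, the block of $R=\sum_nu^n\widetilde T^n$ from level $j$ to level $k$ is
\[
 R_{jk}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\zeta^{j-k-1}(I-u\widetilde A(\zeta))^{-1}\,d\zeta,
\]
and $|\eta(-t)|<1<|\eta(t)|$. Move the contour to $|\zeta|=e^{-\alpha}$ if $j\ge k$, and to $|\zeta|=e^\alpha$ if $j<k$. This gives
\begin{equation}\label{eq:res}
 tR_{jk}=-\sum_{\omega\in\Omega}(\omega\eta(\mp t))^{j-k}C_\omega(\mp t)+tR^\circ_{jk}(t^2),
\end{equation}
with the upper sign for $j\ge k$. The shifted integrals $R^\circ_{jk}$ are holomorphic near $0$ and bounded uniformly in $j,k$. On a small disc around $t=0$, the right side of (\ref{eq:res}) is therefore holomorphic and bounded by $Ce^{\alpha|j-k|/2}$.

Let $\cE_{\pm}$ be the Banach spaces of functions on $\mathbb Z\times\{1,\dots,m\}$ with norms $\sup e^{\mp\alpha|k|}|f(k,r)|$. By the last bound and Cauchy's estimates, $tR$ is a holomorphic family of bounded operators $\cE_-\to\cE_+$. At $t=0$ its blocks are $-\sum_\omega\omega^{j-k}C_\omega(0)$ for all $j$ and $k$, so it has finite rank there. Thus $R$ is meromorphic, with a principal part of finite rank. It is even in $t$ if $\Omega$ is empty.

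\emph{Step 3: restoring the boundary.} Let $K$ be the part of $\widetilde T$ that leads from levels $\le0$ to levels $\ge1$. Its blocks are $O(e^{-3\alpha(|j|+|k|)})$. So $K:\cE_+\to\cE_-$ is a norm limit of finite matrices, and is compact. For small $t>0$, let $R'=\sum_nu^n(\widetilde T-K)^n$. On bounded functions we have the resolvent identities
\[
 R-R'=uRKR'=uR'KR.
\]
They show that $I+uKR$ is invertible on $\cE_-$, with inverse $I-uKR'$, and that $R'=R(I+uKR)^{-1}$. By the meromorphic Fredholm theorem, $R':\cE_-\to\cE_+$ extends meromorphically near $t=0$. It is even if $R$ is.

A path of $\widetilde T-K$ that leaves $S_+$ cannot return. Hence, for bounded $f$,
\[
 N(s_*u)f=W\,R'(f1_{S_+}/W)\quad\text{on }S_+.
\]
The map $f\mapsto f1_{S_+}/W$ is bounded into $\cE_-$, and $W(x)e^{\alpha|x|}\le Cz_1^{|x|}$ on $S_+$. This continues $N$ as an operator from bounded functions to functions that are $O(z_1^{|x|})$. The space $\cM$ is a closed subspace of these operators, so by the identity theorem the continuation takes its values in $\cM$.
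\end{proof}

Under Condition~\ref{cond}, Lemma~\ref{lem:pass}(c) shows that $\Delta$ is defined on the closed disc $|w|\le1/\gamma$.

\begin{Thm}\label{thm:order}
Assume Condition~\ref{cond}. There are $\kappa\in\frac12\mathbb Z$, distinct numbers $\theta_1,\dots,\theta_p$ of modulus one ($p\ge1$), and nonzero matrices $M_1,\dots,M_p\in\cM$ such that
\begin{equation}\label{eq:exp}
 P^n-\Pi=n^\kappa\rho^n\Bigl(\sum_{j=1}^p\theta_j^nM_j+O(n^{-1/2})\Bigr)\quad\text{in }\cM,
\end{equation}
and $\beta(n)\asymp n^\kappa\rho^n$ for $n\ge1$. There are three cases.
\begin{enumerate}
\item[(a)] If $\Delta$ has no zero in $1<|w|\le1/\gamma$, then $\rho=\gamma$ and $\kappa=-3/2$. If in addition the free walk is aperiodic, then $n^{3/2}\gamma^{-n}\beta(n)$ converges to a finite positive limit.
\item[(b)] If $\Delta$ has a zero on $|w|=1/\gamma$ but none in $1<|w|<1/\gamma$, then $\rho=\gamma$ and $\kappa\ge-1/2$.
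\item[(c)] If $\Delta$ has a zero in $1<|w|<1/\gamma$, then $\rho=\lambda>\gamma$ and $\kappa$ is a nonnegative integer.
\end{enumerate}
\end{Thm}

\begin{proof}
Since $B_+^*(z_1)$ is finite, the formulas (\ref{eq:links}) carry the continuation of $N$ over to $H$, $J$ and $F$. Here the columns of $H$ are functions that are $O(z_1^{|x|})$, and the rows of $J$ lie in $\ell^1$. As $\Delta$ is not identically zero, (\ref{eq:decomp}) shows that
\[
 \Phi(w)=\widehat P(w)-\frac\Pi{1-w}=\sum_nw^n(P^n-\Pi)
\]
extends to an $\cM$-valued meromorphic function on $|w|<s_*$, which has the continuation property of Lemma~\ref{lem:cont} at each boundary point.

As in the proof of Lemma~\ref{lem:key}, $\Phi$ has no pole in $|w|\le1$. It is therefore holomorphic for $|w|<1/\rho$. Its radius of convergence is exactly $1/\rho$, by Theorem~\ref{thm:rate} and $\beta(n)\le C\|P^n-\Pi\|_\cM$. Near each point $w_0$ of the circle $|w|=1/\rho$, it has a convergent expansion in integer powers of $(1-w/w_0)^{1/2}$, with finitely many negative powers. By compactness, the circle contains finitely many singular points, and it contains at least one.

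We apply the transfer theorem for finitely many algebraic singularities~\cite[Theorem~VI.5]{FS}. Its proof by Cauchy integrals applies unchanged to Banach-valued functions. It states that the contributions of the singular points to the $n$th coefficient add up. A term $(1-w/w_0)^\delta M$ with $\delta\notin\{0,1,2,\dots\}$ contributes
\[
 w_0^{-n}n^{-\delta-1}(c_\delta+O(1/n))M,
\]
where $c_\delta\ne0$ is the reciprocal of the gamma function at $-\delta$. Polynomial terms contribute nothing, and a remainder $O(|1-w/w_0|^{\delta'})$ contributes $O(\rho^nn^{-\delta'-1})$.

Let $\delta$ be the least exponent outside $\{0,1,2,\dots\}$ that has a nonzero coefficient at some singular point. We obtain (\ref{eq:exp}) with $\kappa=-\delta-1$. In particular, $\kappa$ is not a negative integer.

The upper bound for $\beta(n)$ follows from (\ref{eq:exp}). For the lower bound, put $\Sigma_n=\sum_j\theta_j^nM_j$. Inverting a Vandermonde matrix expresses $\theta_1^nM_1$ as a fixed linear combination of $\Sigma_n,\dots,\Sigma_{n+p-1}$. Hence $\max_{0\le i<p}\|\Sigma_{n+i}\|_\cK\ge c$ for all $n$. Since $\beta$ is nonincreasing, $\beta(n)\ge cn^\kappa\rho^n$.

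The values of $\rho$ in the three cases follow from its definition. In case (c) the singular points are poles, so $\kappa$ is a nonnegative integer. In case (b), Theorem~\ref{thm:geo} with $s=s_*$ gives $\sum n^\kappa=\infty$. So $\kappa\ge-1$, and hence $\kappa\ge-1/2$.

In case (a), Theorem~\ref{thm:geo} gives $\sum n^\kappa<\infty$. Since $\chi'(z_*)=0$, Theorem~\ref{thm:poly} with $\ell=1$ gives $\sum n^{\kappa+1}=\infty$. Thus $-2\le\kappa<-1$, which leaves $\kappa=-3/2$. In particular, $\Phi$ is bounded on $|w|<s_*$. If the free walk is aperiodic, Lemma~\ref{lem:cont} shows that $\Phi$ is meromorphic in $w$ at every boundary point other than $s_*$, and so it is holomorphic there. Then $p=1$, $\theta_1=1$ and $n^{3/2}\gamma^{-n}\beta(n)\to\|M_1\|_\cK>0$.
\end{proof}

\begin{remark}
All three cases occur with one phase. Let $A_1=a<1/2$, $A_{-1}=B_{-1}=\bar a=1-a$, $B_0=b\in(0,1)$ and $B_1=1-b$. Then $\gamma=2\sqrt{a\bar a}$. With $g=H_1(w)=(1-\sqrt{1-4a\bar aw^2})/(2aw)$, we have
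\[
 \Delta(w)=w(1-g)\bigl(\bar a+(\bar a-b)g\bigr)/g.
\]
Put $b_*=\bar a-\sqrt{a\bar a}$. For $b>b_*$ we are in case (a). For $b=b_*$, $\Delta$ vanishes like a square root at $w=-1/\gamma$, and $\kappa=-1/2$. For $b<b_*$, it has a simple negative zero, which gives $\kappa=0$ and $\rho=\bar a-b+a\bar a/(\bar a-b)$. These values of $\rho$ agree with the known rates for this chain~\cite{Bax,HL}.
\end{remark}

\end{document}
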